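# A Short Proof of Ratio Estimation Guarantees for Federated Learning under Covariate Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the core theorem of Ramezani-Kebrya et al. (2023), a high-probability error bound for non-negative Bregman divergence (nnBD) density ratio matching with multiple clients. Earlier proofs control the bias and the fluctuations of a nonlinear objective uniformly over the model class. We treat the nonlinearity as a non-negative penalty, so it has to be controlled at only one fixed function. What remains is an elementary lemma, which we prove, and one application of McDiarmid's inequality. The resulting bound has smaller constants, has no exponential bias term, and needs no uniform positivity margin.

## 1 Introduction

In federated learning (FL) under covariate shifts, the input distribution may change from one client to another and also between training and testing. Ramezani-Kebrya et al. (2023) correct for both changes by importance weighting. Each client estimates its weights by nnBD density ratio matching (DRM), which clips one part of an unbiased empirical risk at zero. Their Theorem 1 bounds the error of this estimator in terms of Rademacher complexities.

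We focus on the proof of that theorem. Clipping can only increase the objective, and an excess risk bound uses the objective in just two places. It needs a *lower* bound at the learned function and an *upper* bound at the best function in the class. The clipping can be discarded in the first place, and in the second the function does not depend on the data.

### 1.1 Technical challenges and contributions

The existing proof addresses two difficulties.

1) The clipped objective is not a sum of independent terms. Its uniform deviation is bounded through a symmetrization inequality for nonlinear functions of several sample means, followed by Talagrand's two-sided contraction lemma.

2) The clipped objective is biased. Its uniform bias is bounded through a second concentration argument, which requires the population value of the clipped part to stay away from zero over the whole class.

In this paper, we

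- Avoid both difficulties by a one-line deterministic inequality, after which no supremum contains the clipping.
- Bound the two remaining expectations with a single lemma, whose proof uses no ghost sample and quotes no contraction theorem.
- Recover both the order form and the explicit form of the original theorem, under a weaker assumption.

### 1.2 Related work

**Non-negative risk correction.** Kiryo et al. (2017) introduce the clipping for positive-unlabeled learning, together with the deviation-plus-bias analysis described above. They note that the clipped risk dominates the unbiased one, and deduce that it is biased. They also attribute the gap between their bound and the bound for the unbiased estimator (Niu et al., 2016) mainly to proof technique. Lu et al. (2020) extend the analysis to other correction functions. Recent treatments of corrected risks still proceed through the bias (Wang et al., 2026; Su et al., 2026). In contrast, we use the domination to remove the clipping from the supremum. We are not aware of an earlier proof of these bounds that does so.

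**Density ratio matching.** Sugiyama et al. (2012) express many ratio estimators as Bregman divergence (BD) minimizers. Kato & Teshima (2021) propose the nnBD objective and bound its error for one pair of distributions under a uniform margin. Ramezani-Kebrya et al. (2023) extend this bound to multiple clients. These last two works are the closest to ours, and the estimator is theirs.

**Empirical process techniques.** Our first step is the familiar basic inequality of penalized estimation (van de Geer, 2000). The statement of Lemma 1 is also known, since it follows from symmetrization and one-sided contraction (Ledoux & Talagrand, 1991; Meir & Zhang, 2003). We prove it by the coordinate-by-coordinate argument of Meir & Zhang (2003), also used by Maurer (2016), and handle the centering within the same step.

**Notation:** We write $z_+=\max\{z,0\}$ and $[K]=\{1,\dots,K\}$. The variables $\sigma_i$ are independent uniform signs, independent of the data. As in the works above, suprema are taken to be measurable and the stated minimizers are taken to exist.

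## 2 Ratio estimation for FL under covariate shift

We first recall the setting, and then rewrite the nnBD objective in penalized form.

### 2.1 Problem setting

There are $K$ clients, with training densities $p_l^{\rm tr}$ and test densities $p_l^{\rm te}$ on a space $\mathcal X$. We fix a client $k$ and drop its index where possible. This client wants to estimate the ratio $\sum_{l=1}^K p_l^{\rm te}/p_k^{\rm tr}$, whose supremum is $\overline r$. It has $n$ points from $p_k^{\rm tr}$ and $m$ points from each $p_l^{\rm te}$, all independent. We list them as $\mathbf x_1,\dots,\mathbf x_N$, where $N=n+Km$.

Let $\mathcal B_f\subset[0,\infty)$ be bounded, and let $f:\mathcal B_f\to\mathbb R$ be strictly convex with bounded derivative. The ratio model is a class $\mathcal H$ of functions $\mathcal X\to\mathcal B_f$. For a constant $0<C<1/\overline r$, define

$$\ell_1(z)=zf'(z)-f(z),\qquad \ell_2(z)=C\ell_1(z)-f'(z).$$

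### 2.2 nnBD DRM as penalized risk minimization

Set $(a_i,b_i)=(1/n,\,0)$ for a training point and $(a_i,b_i)=(-C/m,\,1/m)$ for a test point. Let

$$\hat A(r)=\sum_{i=1}^N a_i\ell_1(r(\mathbf x_i)),\qquad \hat B(r)=\sum_{i=1}^N b_i\ell_2(r(\mathbf x_i)),\qquad \hat{\mathcal E}(r)=\hat A(r)+\hat B(r).$$

For fixed $r$, the means of $\hat A(r)$ and $\hat{\mathcal E}(r)$ are

$$A(r)=\mathbb E_{p_k^{\rm tr}}[\ell_1(r(\mathbf x))]-C\sum_{l=1}^K\mathbb E_{p_l^{\rm te}}[\ell_1(r(\mathbf x))],\qquad \mathcal E(r)=A(r)+\sum_{l=1}^K\mathbb E_{p_l^{\rm te}}[\ell_2(r(\mathbf x))].$$

The function $\mathcal E$ is the BD risk. The nnBD objective is $\hat{\mathcal E}^+(r)=(\hat A(r))_++\hat B(r)$. Since $z_+=z+(-z)_+$, it equals the unbiased empirical risk plus a non-negative penalty:

$$\hat{\mathcal E}^+(r)=\hat{\mathcal E}(r)+(-\hat A(r))_+. \tag{2.1}$$

We compare $\hat r\in\arg\min_{r\in\mathcal H}\hat{\mathcal E}^+(r)$ with a fixed $r^*\in\arg\min_{r\in\mathcal H}\mathcal E(r)$.

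## 3 Theoretical guarantees

This section states the bound and relates it to the original one. The complete proof is in Appendix B.

### 3.1 Ratio estimation error in terms of BD risk

**Definition 1.** For i.i.d. points $\mathbf z_1,\dots,\mathbf z_s$ with law $p$, the Rademacher complexity of $\mathcal H$ is

$$R_s^p(\mathcal H)=\mathbb E\sup_{r\in\mathcal H}\Big|\frac1s\sum_{i=1}^s\sigma_i r(\mathbf z_i)\Big|.$$

We abbreviate $R^{\rm tr}=R_n^{p_k^{\rm tr}}(\mathcal H)$ and $R^{\rm te}=\sum_{l\in[K]} R_m^{p_l^{\rm te}}(\mathcal H)$.

**Assumption 1** (Conditions on $\ell_1$ and $\ell_2$)**.**

1) $\Delta:=\sup_{z\in\mathcal B_f}\max\{|\ell_1(z)|,|\ell_2(z)|\}$ is finite.
2) On $\mathcal B_f$, the function $\ell_j$ is $L_j$-Lipschitz for $j=1,2$.
3) $A(r^*)\ge0$.

The first two conditions are those of Ramezani-Kebrya et al. (2023). The third is weaker than their condition $\inf_{r\in\mathcal H}A(r)>0$.

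**Theorem 1** (Ratio estimation error of client $k$)**.** *Suppose Assumption 1 holds, and let $0<\delta<1$. With probability at least $1-\delta$,*

$$\mathcal E(\hat r)-\mathcal E(r^*)\le 3L_1R^{\rm tr}+(3CL_1+2L_2)R^{\rm te}+\Delta\sqrt{8V\log\tfrac1\delta}, \tag{3.1}$$

*where $V=1/n+K(1+C)^2/m$.*

**Remark 1.** Let $\Upsilon=\Delta^2(1/n+C^2K/m)$.

1) Theorem 1 of Ramezani-Kebrya et al. (2023) states that, with probability at least $1-\delta$,

$$\mathcal E(\hat r)-\mathcal E(r^*)\lesssim R^{\rm tr}+CR^{\rm te}+\sqrt{\Upsilon\log\tfrac1\delta}+KC\Delta e^{-1/\Upsilon}. \tag{3.2}$$

Since $\Delta^2V\le(1+1/C)^2\Upsilon$, the bound (3.1) implies (3.2) even without its last term. The implied constant is $\max\{3L_1+2L_2/C,\ \sqrt8\,(1+1/C)\}$. The original proof also absorbs $L_1$, $L_2$ and $1/C$ into $\lesssim$, and Appendix C shows that the factor $1/C$ is unavoidable.

2) The explicit bound at the end of the original proof is

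$$8L_1R^{\rm tr}+8(CL_1+L_2)R^{\rm te}+\Delta\sqrt{8V\log\tfrac1\delta}+2(1+KC)\Delta e^{-2\eta^2/\Upsilon},$$

where $0<\eta\le\inf_{r\in\mathcal H}A(r)$. The right side of (3.1) is no larger, term by term. Hence the original corollaries for neural networks and for all clients simultaneously follow from (3.1) as well.

3) The condition $A(r^*)\ge0$ is automatic when $\ell_1\ge0$, because $p_k^{\rm tr}-C\sum_l p_l^{\rm te}\ge0$.

### 3.2 Comparison with the earlier proof

Table 1 lists the ingredients of the two arguments.

**Table 1:** What each proof uses.

| Ingredient | Ramezani-Kebrya et al. (2023) | This paper |
|---|---|---|
| Control of the clipping | Uniformly over $\mathcal H$ | At $r^*$ only |
| Supremum to be bounded | Two-sided, nonlinear in the sample means | One-sided, linear in the sample means |
| Nonlinear symmetrization with a ghost sample | Developed in the proof | Not used |
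| Contraction | Two-sided theorem, cited | One-sided step, proved in Lemma 1 |
| Tail bound for the clipping event | Needed, with a margin $\eta>0$ | Not used |
| McDiarmid's inequality | Twice | Once |

## 4 Conclusions and future work

The nnBD objective is an unbiased risk plus a non-negative penalty, and that penalty matters only at the comparator. This gives a short proof of the federated ratio estimation guarantee and removes its margin assumption and exponential term. It would be interesting to see whether the same reduction also simplifies localized analyses with faster rates.

## A Appendix

Only the first of the following parts is needed for the theorem.

- Appendix B proves Theorem 1.
- Appendix C gives an example concerning the constant in (3.2).
- Appendix D describes the scope of the result.

## B Proof of Theorem 1

We quote one result.

**McDiarmid's inequality** (McDiarmid, 1989). *Let $Z$ be a function of $N$ independent variables, and suppose that changing the $i$-th variable alone changes $Z$ by at most $c_i$. For $0<\delta<1$, with probability at least $1-\delta$,*

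$$Z\le\mathbb EZ+\sqrt{\tfrac12\textstyle\sum_{i} c_i^2\,\log\tfrac1\delta}.$$

**Reduction.** By (2.1) and the definition of $\hat r$, we have $\hat{\mathcal E}(\hat r)\le\hat{\mathcal E}^+(\hat r)\le\hat{\mathcal E}^+(r^*)$. Therefore

$$\mathcal E(\hat r)\le Z:=\hat{\mathcal E}^+(r^*)+\sup_{r\in\mathcal H}\big[\mathcal E(r)-\hat{\mathcal E}(r)\big]. \tag{B.1}$$

**Concentration.** For every $r$, changing $\mathbf x_i$ moves $\hat A(r)$ by at most $2\Delta|a_i|$ and $\hat B(r)$ by at most $2\Delta b_i$. Since $z\mapsto z_+$ is 1-Lipschitz, each of the two terms of $Z$ moves by at most $2\Delta(|a_i|+b_i)$. We may thus take $c_i=4\Delta(|a_i|+b_i)$, for which $\frac12\sum_ic_i^2=8\Delta^2V$.

Apply McDiarmid's inequality and compute $\mathbb EZ$ from (2.1). With probability at least $1-\delta$,

$$\mathcal E(\hat r)-\mathcal E(r^*)\le\mathbb E\sup_{r\in\mathcal H}\big[\mathcal E(r)-\hat{\mathcal E}(r)\big]+\mathbb E\big[(-\hat A(r^*))_+\big]+\Delta\sqrt{8V\log\tfrac1\delta}. \tag{B.2}$$

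The next lemma bounds both expectations.

**Lemma 1** (Replacing centered losses by random signs)**.** *Let $\mathcal G$ be a nonempty class of functions from $\mathcal X$ to a bounded set $\mathcal B\subset\mathbb R$. Let $\phi_i:\mathcal B\to\mathbb R$ be $\gamma_i$-Lipschitz for $i\in[N]$. Then*

$$\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^N\big[\mathbb E\phi_i(g(\mathbf x_i))-\phi_i(g(\mathbf x_i))\big]\le\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^N2\gamma_i\sigma_ig(\mathbf x_i).$$

*Proof.* We replace the summands on the left by those on the right, one at a time, and show that the expected supremum never decreases.

At step $i$, condition on $(\mathbf x_j,\sigma_j)_{j\ne i}$. The other summands, whether replaced or not, then add up to a fixed bounded function $u(g)$. By independence, the law of $(\mathbf x_i,\sigma_i)$ is unchanged. Put $Y_g=\phi_i(g(\mathbf x_i))$ and note that

$$u(g)+\mathbb EY_g-Y_g=\tfrac12\mathbb E[u(g)+2Y_g]+\tfrac12[u(g)-2Y_g].$$

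Bounding each bracket by its supremum gives the first line of

$$
\begin{aligned}
\mathbb E\sup_g\,[u(g)+\mathbb EY_g-Y_g]
&\le\tfrac12\,\mathbb E\sup_{g,h}\,\big[u(g)+u(h)+2(Y_g-Y_h)\big]\\
&\le\tfrac12\,\mathbb E\sup_{g,h}\,\big[u(g)+u(h)+2\gamma_i|g(\mathbf x_i)-h(\mathbf x_i)|\big]\\
&=\tfrac12\,\mathbb E\sup_{g,h}\,\big[u(g)+u(h)+2\gamma_i(g(\mathbf x_i)-h(\mathbf x_i))\big]\\
&=\mathbb E\sup_g\,[u(g)+2\gamma_i\sigma_ig(\mathbf x_i)].
\end{aligned}
$$

The second line is the Lipschitz condition. The third holds because $g$ and $h$ can be exchanged. In the fourth, the separate suprema over $g$ and $h$ are the cases $\sigma_i=1$ and $\sigma_i=-1$. ∎

**The supremum in (B.2).** Apply Lemma 1 with $\mathcal G=\mathcal H$ and $\phi_i=a_i\ell_1+b_i\ell_2$. Here $\gamma_i=L_1/n$ at training points and $\gamma_i=(CL_1+L_2)/m$ at test points. Taking a separate supremum for each of the $K+1$ samples gives

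$$\mathbb E\sup_{r\in\mathcal H}\big[\mathcal E(r)-\hat{\mathcal E}(r)\big]\le2L_1R^{\rm tr}+2(CL_1+L_2)R^{\rm te}. \tag{B.3}$$

**The penalty in (B.2).** If $0\notin\mathcal B_f$, define $\ell_1(0)$ to be the value at $\inf\mathcal B_f$ of the continuous extension of $\ell_1$, as in the original proof. Then $\ell_1$ remains $L_1$-Lipschitz, because $|\ell_1(z)-\ell_1(0)|\le L_1(z-\inf\mathcal B_f)\le L_1z$ for $z\in\mathcal B_f$.

Apply Lemma 1 with $\mathcal G=\{0,r^*\}$, $\phi_i=a_i\ell_1$ and $\gamma_i=L_1|a_i|$. The zero function contributes $0$ on both sides, so both suprema are positive parts. Writing $S=\sum_i\sigma_i|a_i|\,r^*(\mathbf x_i)$, we obtain

$$\mathbb E\big[(-\hat A(r^*))_+\big]\le\mathbb E\big[(A(r^*)-\hat A(r^*))_+\big]\le2L_1\mathbb E[S_+]=L_1\mathbb E|S|\le L_1\big(R^{\rm tr}+CR^{\rm te}\big). \tag{B.4}$$

The four steps use, in order, $A(r^*)\ge0$, Lemma 1, the symmetry of $S$, and the triangle inequality together with $r^*\in\mathcal H$.

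Substituting (B.3) and (B.4) into (B.2) gives (3.1). ∎

## C The constant in (3.2) must depend on $C$

Take $K=m=1$, with both densities uniform on $[0,1]$. Let $f(z)=z^2/2$ on $\mathcal B_f=[\frac12,\frac32]$, and let $0<C\le\frac19$. Let $\mathcal H=\{1,s\}$, where $s=\frac32$ on $[0,\frac12]$ and $s=\frac12$ elsewhere.

The original assumptions hold with $\Delta\le\frac32$, $L_1=\frac32$, $L_2=1$ and $\inf_{\mathcal H}A\ge\frac49$. The clipping is never active, since $\hat A\ge\frac18-\frac98C\ge0$. We have $\hat{\mathcal E}(1)=\mathcal E(1)=-\frac12$ and $\mathcal E(s)=-\frac38$.

If the test point lies in $[0,\frac12]$, then $\hat{\mathcal E}(s)\to\frac58-\frac32<-\frac12$ almost surely as $n\to\infty$. So for all large $n$, the excess risk equals $\frac18$ with probability greater than $\frac14$. On the other hand, for $\delta=\frac14$ the right side of (3.2) tends to a limit of at most $\frac32C(2+\sqrt{\log4})<5C$. The implied constant in (3.2) is therefore at least $1/(40C)$.

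## D Limitations

Like the original result, Theorem 1 bounds the estimation error within $\mathcal H$ for a fixed $C$. It does not address approximation error or optimization error.

Ramezani-Kebrya et al. (2023) also state a separate comparison for ridge regression with one-hot inputs, their Theorem 2. We neither use nor reprove it, for the following reason. Its proof requires, for every coordinate $i$,

$$\sqrt{\lambda_i'/\lambda_i}-1\le w_i\le\xi_i\sqrt{\lambda_i/\lambda_i'},\qquad \xi_i=\frac{\lambda}{\lambda+\mu_i}.$$

Here $\lambda$ is the ridge parameter, and $\lambda_i$, $\lambda_i'$, $\mu_i$ and $w_i$ are the training probability, test probability, sample count and weight of coordinate $i$.

For the true ratios $w_i=\lambda_i'/\lambda_i$, the upper inequality gives $\lambda_i'\le\xi_i^{2/3}\lambda_i$. This contradicts $\sum_i\lambda_i'=\sum_i\lambda_i=1$ as soon as there is one training point, so the hypothesis is never met.

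If the weights are instead free, the comparison can fail. Take one dimension, one noiseless sample, true parameter $1$, $\lambda=1$ and $w_1=\frac12$. The hypothesis holds, but the weighted estimate $\frac13$ is worse than the unweighted estimate $\frac12$. Neither observation affects the ratio estimation theorem proved here.
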